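\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{defn}[prop]{Definition}
\newtheorem{remark}[prop]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\GW}{\mathsf{GW}_{\mathsf{C}}}
\newcommand{\coup}{\mathcal{C}}
\newcommand{\Nall}{\mathfrak{N}_{\mathrm{all}}}
\newcommand{\Nfix}{\mathfrak{N}_{\nu}}
\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\para}[1]{\par\vspace{2mm}\noindent\textbf{#1}}

\title{A Short Proof of the Metric Theorem for Parametric Families of Networks}
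\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of G\'omez, Ma, Needham and Wang that their
parameterized Gromov--Wasserstein distances are pseudometrics which vanish exactly on
isomorphic families of networks. The original proof rests on continuity properties of a
distortion functional, obtained by approximating measurable kernels with continuous ones and
then making the estimates uniform in the parameters. We instead record each edge weight as an
extra coordinate and take a single weak limit. One argument covers fixed and varying parameter
spaces and all exponents $p,q\in[1,\infty]$. It also applies, unchanged, to arbitrary Borel
kernels over noncompact parameter spaces.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

\para{Motivating examples.}
Suppose that two herds of animals are tracked for a day, and that only the distances within
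each herd are recorded. Each record is a family of kernels on one set, indexed by time. Heat
kernels, indexed by scale, and random graphs, indexed by the outcome of an experiment, have the
same form. G\'omez, Ma, Needham and Wang~\cite{GMNW} call such an object a \emph{parameterized
measure network}, or \emph{pm-net}, and propose distances for comparing two of them. To use
these distances, one needs to know that they satisfy the triangle inequality, and which pairs
of pm-nets they fail to tell apart.

\para{Gromov--Wasserstein distances.}
M\'emoli's Gromov--Wasserstein (GW) distance~\cite{Memoli} matches the points of two spaces by a
coupling $\pi$ and measures how much the matched kernels differ. For pm-nets, the parameters
are matched by a second coupling $\xi$, which leads to
\[
\GW(\cX,\cY)=\frac12\inf_{\xi,\pi}
\Big\|\,\big\|\omega_X^s(x,x')-\omega_Y^t(y,y')\big\|_{L^p(\pi\otimes\pi)}\Big\|_{L^q(\xi)}.
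\]
When a common parameter space is fixed in advance, $\xi$ is required to be diagonal. The main
structural result of~\cite{GMNW}, Theorem~2 there, says that both versions are pseudometrics
and identifies distance zero with isomorphism.

\para{Earlier approaches to distance zero.}
The difficult step is to pass from couplings of small distortion to couplings of no distortion.
Weak limits are available, but the kernels are only measurable in the node variables, so the
distortion does not obviously pass to the limit. For a single kernel, Chowdhury and
M\'emoli~\cite{CM}, following Sturm~\cite{Sturm}, approximate by continuous kernels and deduce
that the distortion is continuous in $\pi$ for $p<\infty$. Bauer, M\'emoli, Needham and
Nishino~\cite{BMNN} prove such a continuity statement for kernels valued in a metric space, and
Janson~\cite[Theorem~6.16]{Janson} proves the analogous attainment result for the cut distance
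between graphons. The proof in~\cite{GMNW} starts from the lemma of Chowdhury and M\'emoli. It
establishes joint continuity in $(\pi,s,t)$, obtains continuity in $(\xi,\pi)$ by a finite cover
of the parameter spaces, treats infinite exponents by semicontinuity, and concludes that optimal
couplings exist \cite[Lemmas~3.15, 3.24, 3.25 and Proposition~3.23]{GMNW}.

\para{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=1ex]
\item \textbf{A proof by one weak limit.}
We replace this whole chain, including the lemma imported from~\cite{CM}, by one observation
(Lemma~\ref{lem:limit}). Draw a parameter and two nodes from $\cX$, and write the resulting edge
weight beside them:
\[
\big(s,\;x,\;x',\;\omega_X^s(x,x')\big).
\]
The law of this record does not depend on how $\cX$ is coupled to $\cY$. Hence, in any weak
limit, the fourth coordinate is still the weight of the first three. The difference between two
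weights is now a continuous function of the coordinates, so it passes to the limit.

\item \textbf{Fewer hypotheses.}
The same proof works for all Borel kernels over Polish parameter spaces
(Proposition~\ref{prop:borel}). It does not need optimal couplings at positive distance, but we
show separately that Lemma~\ref{lem:limit} provides these too (Proposition~\ref{prop:optimal}).
\end{enumerate}

Adjoining a function of a random variable as a new coordinate before taking a weak limit is a
familiar device in probability and in the theory of Young measures. It is also known that weak
convergence with fixed marginals tolerates measurable changes of each variable; see
\cite[Lemma~1.8]{Santambrogio}, where Lusin's theorem is used, and the GW version
in~\cite{BMNN}. We claim neither idea, and we do not use those results. Our contribution is to
apply the device to parameters and nodes together. The arguments for the triangle inequality
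and for building an isomorphism from couplings of no distortion are the standard ones
from~\cite{Sturm,CM,GMNW}, and we include them in full.

\para{Outline.}
Section~\ref{sec:preliminary} gives the definitions and the three textbook facts that we use.
Section~\ref{sec:metric} states and proves the theorem. Section~\ref{sec:extensions}, which is
not needed for that proof, contains the two complements and a comparison with the original
argument.

\section{Preliminary Concepts and Notation}
\label{sec:preliminary}

\subsection{Background from Measure Theory}

All measures are Borel probability measures on Polish spaces. We write $f_\#\alpha$ for the
pushforward of $\alpha$ by a Borel map $f$, and $\coup(\alpha,\beta)$ for the set of couplings
of $\alpha$ and $\beta$. The \emph{diagonal coupling} of $\alpha$ is
$(\mathrm{id},\mathrm{id})_\#\alpha$. Convergence of measures is weak convergence, tested
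against bounded continuous functions. We use the following facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=0.5ex]
\item\label{F:glue} \textbf{Gluing} \cite[Lemma~7.6]{Villani03}. Measures on $A\times B$ and
$B\times C$ with the same $B$-marginal are both marginals of some measure on
$A\times B\times C$.
\item\label{F:compact} \textbf{Prokhorov compactness}
\cite[Lemma~4.4 and the proof of Theorem~4.1]{Villani09}. Every sequence in
$\coup(\alpha,\beta)$ has a subsequence converging to an element of $\coup(\alpha,\beta)$.
\item\label{F:product} \textbf{Products} \cite[Theorem~2.8]{Billingsley}. If
$\alpha_n\to\alpha$ and $\beta_n\to\beta$, then $\alpha_n\otimes\beta_n\to\alpha\otimes\beta$.
\end{enumerate}

\subsection{Parameterized Measure Networks}

The definitions in the rest of this section are those of~\cite{GMNW}.

\begin{defn}[Parameterized Measure Network]
A \define{pm-net} $\cX=(X,\mu_X,\Omega_X,\nu_X,\omega_X)$ consists of a Polish probability space
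$(X,\mu_X)$ of nodes, a compact Polish probability space $(\Omega_X,\nu_X)$ of parameters, and a
continuous map $t\mapsto\omega_X^t$ from $\Omega_X$ to $L^\infty(\mu_X\otimes\mu_X)$. We write
$\Nall$ for the class of all pm-nets, and $\Nfix$ for the class of those with a given parameter
space $(\Omega,\nu)$.
\end{defn}

\begin{remark}[Borel Representatives]
\label{rem:borel}
The next definition treats $\omega_X^t(x,x')$ as a measurable function of $(t,x,x')$. To justify
this, partition $\Omega_X$ into finitely many Borel cells on which $\omega_X$ varies by at most
$1/k$ in norm. For all $t$ in a cell, let $w_k(t,\cdot,\cdot)$ be one Borel representative,
bounded by $\max_r\|\omega_X^r\|_\infty$, of the kernel at a chosen point of that cell. Then
$\limsup_k w_k$ is a bounded Borel function which represents $\omega_X^t$ for every $t$. We fix
such a function for each pm-net. By Fubini's theorem, nothing below depends on the choice.
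\end{remark}

\begin{defn}[Isomorphism]
\label{def:isomorphism}
Two pm-nets $\cX$ and $\cY$ are \define{isomorphic} if there are a pm-net $\cZ$ and
measure-preserving maps $\Phi_A:\Omega_Z\to\Omega_A$ and $\varphi_A:Z\to A$, for
$A\in\{X,Y\}$, such that
\begin{equation}
\label{eqn:isomorphism}
\omega_Z^r(z,z')=\omega_X^{\Phi_X(r)}\big(\varphi_X(z),\varphi_X(z')\big)
=\omega_Y^{\Phi_Y(r)}\big(\varphi_Y(z),\varphi_Y(z')\big)
\end{equation}
for $\nu_Z\otimes\mu_Z\otimes\mu_Z$-almost every $(r,z,z')$. Two members of $\Nfix$ are
\define{fixed-parameter isomorphic} if this holds with $\cZ\in\Nfix$ and
$\Phi_X=\Phi_Y=\mathrm{id}_\Omega$.
\end{defn}

\subsection{Distances Between Parameterized Measure Networks}

Fix $p,q\in[1,\infty]$ and one of the classes $\Nall$ and $\Nfix$. For $\cX$ and $\cY$ in this
class, call a pair $(\xi,\pi)$ \define{admissible} if $\xi\in\coup(\nu_X,\nu_Y)$,
$\pi\in\coup(\mu_X,\mu_Y)$ and, in the case of $\Nfix$, $\xi$ is the diagonal coupling.

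\begin{defn}[Parameterized Gromov--Wasserstein Distance]
For an admissible pair, put
\[
d_\pi(s,t)\coloneqq\big\|\omega_X^s(x,x')-\omega_Y^t(y,y')\big\|_{L^p(\pi\otimes\pi)},
\qquad
D(\xi,\pi)\coloneqq\|d_\pi\|_{L^q(\xi)},
\]
where the first norm is in the variables $((x,y),(x',y'))$. The \define{parameterized GW
distance} is
\[
\GW(\cX,\cY)\coloneqq\tfrac12\inf\{D(\xi,\pi):(\xi,\pi)\text{ is admissible}\}.
\]
\end{defn}

These are the distances induced by the two standard cost structures $\mathsf{C}$ of
\cite[Examples~3.16 and~3.19]{GMNW}. An infinite exponent means an essential supremum, as it
must for kernels defined almost everywhere. The function $d_\pi$ is bounded, and it is Borel by
Fubini's theorem (for $p=\infty$, as the limit of the functions for finite $p$).

\section{Metric Properties of Parameterized Gromov--Wasserstein Distances}
\label{sec:metric}

\subsection{Statement of the Main Theorem}

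\begin{theorem}[{G\'omez--Ma--Needham--Wang \cite[Theorem~2]{GMNW}}]
\label{thm:main}
For all $p,q\in[1,\infty]$, the distance $\GW$ is a pseudometric on each of $\Nall$ and $\Nfix$.
It vanishes exactly on
\begin{enumerate}
\item isomorphic pairs, for the class $\Nall$;
\item fixed-parameter isomorphic pairs, for the class $\Nfix$.
\end{enumerate}
\end{theorem}

The proof uses one lemma, which is best stated in terms of random variables.

\subsection{Limits of Sampled Edge Weights}

A \define{sample} from an admissible pair $(\xi,\pi)$ is a random element
$((s,t),(x,y),(x',y'))$ with law $\xi\otimes\pi\otimes\pi$. Its \define{weights} are
\[
u\coloneqq\omega_X^s(x,x')\qquad\text{and}\qquad v\coloneqq\omega_Y^t(y,y').
\]
On a probability space, the $L^1$ norm is at most the $L^r$ norm for every $r\in[1,\infty]$.
Fubini's theorem therefore gives
\begin{equation}
\label{eqn:exponents}
\E|u-v|\le D(\xi,\pi),\qquad\text{and}\qquad
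D(\xi,\pi)=0\ \text{ if $u=v$ almost surely.}
\end{equation}

\begin{lemma}
\label{lem:limit}
Let $(\xi_n,\pi_n)$ be admissible pairs for $\cX$ and $\cY$, with weights $(u_n,v_n)$. There is
an admissible pair $(\xi,\pi)$, with weights $(u,v)$, such that along a subsequence
$\xi_n\to\xi$, $\pi_n\to\pi$, and $(u_n,v_n)\to(u,v)$ in law.
\end{lemma}

\begin{proof}
Arrange a sample from $(\xi_n,\pi_n)$ and its weights into two records,
\[
U_n=(s_n,x_n,x_n',u_n)\in\Omega_X\times X^2\times\R,
\qquad
V_n=(t_n,y_n,y_n',v_n)\in\Omega_Y\times Y^2\times\R.
\]
The triple $(s_n,x_n,x_n')$ has law $\nu_X\otimes\mu_X\otimes\mu_X$, and $u_n$ is the value of
$\omega_X$ at this triple. So the law $\alpha$ of $U_n$ does not depend on $n$, and it is
concentrated on the graph of $\omega_X$, which is a Borel set. The same holds for the law
$\beta$ of $V_n$ and the graph of $\omega_Y$. By \ref{F:compact}, a subsequence of $(U_n,V_n)$
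converges in law to a pair
\[
U=(s,x,x',u),\qquad V=(t,y,y',v)
\]
with marginal laws $\alpha$ and $\beta$. Since these laws are concentrated on the graphs, we have
$u=\omega_X^s(x,x')$ and $v=\omega_Y^t(y,y')$ almost surely.

Let $\xi$ and $\pi$ be the laws of $(s,t)$ and $(x,y)$. Coordinate projections are continuous,
so $\xi_n\to\xi$ and $\pi_n\to\pi$ along the subsequence. The pair $(\xi,\pi)$ is admissible:
its marginals are those prescribed by $\alpha$ and $\beta$, and in the case of $\Nfix$ the
sequence $\xi_n$ is constant. Finally, $((s,t),(x,y),(x',y'))$ has law
$\lim\xi_n\otimes\pi_n\otimes\pi_n$, which equals $\xi\otimes\pi\otimes\pi$ by \ref{F:product}.
It is therefore a sample from $(\xi,\pi)$, and its weights are $(u,v)$.
\end{proof}

\subsection{Metric Structure and Distance Zero}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Pseudometric.} The distance is finite and nonnegative. Diagonal couplings show that
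$\GW(\cX,\cX)=0$, and exchanging coordinates gives symmetry. Let $(\xi_1,\pi_1)$ be admissible
for $\cX,\cY$ and let $(\xi_2,\pi_2)$ be admissible for $\cY,\cZ$. By \ref{F:glue}, glue them
into measures $\tilde\xi$ on $\Omega_X\times\Omega_Y\times\Omega_Z$ and $\tilde\pi$ on
$X\times Y\times Z$. Forgetting the middle coordinates gives an admissible pair $(\xi_3,\pi_3)$
for $\cX,\cZ$; in the case of $\Nfix$, all three parameters agree $\tilde\xi$-almost surely, so
$\xi_3$ is diagonal. Minkowski's inequality in $L^p(\tilde\pi\otimes\tilde\pi)$ gives
\[
d_{\pi_3}(r,t)\le d_{\pi_1}(r,s)+d_{\pi_2}(s,t)\qquad\text{for all }r,s,t.
\]
Taking norms in $L^q(\tilde\xi)$ gives $D(\xi_3,\pi_3)\le D(\xi_1,\pi_1)+D(\xi_2,\pi_2)$, and
taking infima gives the triangle inequality.

\smallskip
\emph{Isomorphism implies distance zero.} Given maps as in Definition~\ref{def:isomorphism}, the
pair
\begin{equation}
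\label{eqn:pushforward}
\xi=(\Phi_X,\Phi_Y)_\#\nu_Z,\qquad \pi=(\varphi_X,\varphi_Y)_\#\mu_Z
\end{equation}
is admissible; for a fixed-parameter isomorphism, $\xi$ is diagonal. Its weights agree almost
surely by \eqref{eqn:isomorphism}, so $D(\xi,\pi)=0$ by \eqref{eqn:exponents}.

\smallskip
\emph{Distance zero implies isomorphism.} Choose admissible pairs with $D(\xi_n,\pi_n)\to0$, and
pass to the subsequence and limit $(\xi,\pi)$ of Lemma~\ref{lem:limit}. By
\eqref{eqn:exponents},
\[
\E\min(1,|u-v|)=\lim_n\E\min(1,|u_n-v_n|)\le\lim_n D(\xi_n,\pi_n)=0,
\]
so $u=v$ almost surely. Let $(Z,\mu_Z)=(X\times Y,\pi)$, with projections $\varphi_X,\varphi_Y$.
For $\Nall$, let $(\Omega_Z,\nu_Z)=(\Omega_X\times\Omega_Y,\xi)$, with projections
$\Phi_X,\Phi_Y$. For $\Nfix$, let $(\Omega_Z,\nu_Z)=(\Omega,\nu)$ and
$\Phi_X=\Phi_Y=\mathrm{id}_\Omega$. In both cases \eqref{eqn:pushforward} holds, so the four maps
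preserve measure. Define $\omega_Z$ by the first equality in \eqref{eqn:isomorphism}. Then $\cZ$
is a pm-net, because $\Omega_Z$ is compact, $\Phi_X$ is continuous, and pullback by
$\varphi_X\times\varphi_X$ preserves $L^\infty$ norms. The second equality in
\eqref{eqn:isomorphism} is the statement that $u=v$ almost surely.
\end{proof}

\section{Extensions and Comparisons}
\label{sec:extensions}

\subsection{Borel Kernels and Noncompact Parameter Spaces}

It is suggested in \cite[Remark~3.2]{GMNW} that the regularity assumptions on pm-nets could be
weakened. For Theorem~\ref{thm:main}, they can be dropped. Define a \define{Borel pm-net} by
allowing $(\Omega_X,\nu_X)$ to be any Polish probability space and
$\omega_X:\Omega_X\times X^2\to\R$ to be any Borel function. Define distances and isomorphisms
as before, with $\cZ$ now a Borel pm-net.

\begin{prop}
\label{prop:borel}
Theorem~\ref{thm:main} holds for Borel pm-nets, with $\GW$ taking values in $[0,\infty]$.
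\end{prop}

\begin{proof}
Compactness of the parameter spaces and regularity of the kernels were used in three places: to
choose Borel representatives, to see that the distance is finite, and to check that $\cZ$ has
the same regularity. None of these steps is needed now, and the rest of
Section~\ref{sec:metric} applies word for word.
\end{proof}

\subsection{Existence of Optimal Couplings}

We return to ordinary pm-nets. The original proof yields the following along the way
\cite[Proposition~3.23]{GMNW}, so we check that it is not lost.

\begin{prop}
\label{prop:optimal}
For both classes and all $p,q\in[1,\infty]$, the infimum defining $\GW$ is attained.
\end{prop}

\begin{proof}
If $h\ge0$ is continuous, $r\in[1,\infty]$ and $\lambda_n\to\lambda$, then
\begin{equation}
\label{eqn:lsc}
\|h\|_{L^r(\lambda)}\le\liminf_n\|h\|_{L^r(\lambda_n)},
\end{equation}
since the left side is the supremum over integers $k\ge1$ of
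$\|\min(h,k)\|_{L^{\min(r,k)}(\lambda)}$, and each of these is continuous in $\lambda$.

By Lemma~\ref{lem:limit}, some minimizing sequence $(\xi_n,\pi_n)$ converges to an admissible
pair $(\xi,\pi)$. Fix $(s,t)$, and take a subsequence along which $d_{\pi_n}(s,t)$ tends to its
lower limit. Apply the lemma to this subsequence, with the parameter spaces replaced by $\{s\}$
and $\{t\}$. The limiting node coupling is still $\pi$, so \eqref{eqn:lsc}, applied to the laws
of the weights with $h(u,v)=|u-v|$ and $r=p$, gives $d_\pi(s,t)\le\liminf_n d_{\pi_n}(s,t)$.

Next, Minkowski's inequality gives
\[
|d_{\pi_n}(s,t)-d_{\pi_n}(s',t')|
\le\|\omega_X^s-\omega_X^{s'}\|_\infty+\|\omega_Y^t-\omega_Y^{t'}\|_\infty .
\]
The functions $e_m=\inf_{n\ge m}d_{\pi_n}$ satisfy the same bound, so they are continuous. They
increase to $\liminf_n d_{\pi_n}\ge d_\pi$. By monotone convergence, which also holds for
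essential suprema, and by \eqref{eqn:lsc},
\[
D(\xi,\pi)\le\sup_m\|e_m\|_{L^q(\xi)}
\le\sup_m\liminf_n\|e_m\|_{L^q(\xi_n)}
\le\lim_n D(\xi_n,\pi_n).\qedhere
\]
\end{proof}

\subsection{Discussion and Limitations}

Our proof of Theorem~\ref{thm:main} brings in no additional machinery. The original argument
also uses \ref{F:glue} and \ref{F:compact}, and it uses \ref{F:product} through the continuity
lemma of~\cite{CM}. The measurability convention of Remark~\ref{rem:borel} is implicit in its
definition of isomorphism. What has been removed is the approximation by continuous kernels,
both continuity lemmas for the parameterized distortion, the separate semicontinuity arguments
for infinite exponents, and the minimization of the distortion. The exponents enter the
characterization of distance zero only through \eqref{eqn:exponents}.

Like the original, our argument is by compactness and gives no quantitative information about
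pm-nets at small positive distance. We have not revisited the lower bounds and sampling
estimates in \cite[Section~4]{GMNW}.

\begin{thebibliography}{10}

\bibitem{BMNN}
M.~Bauer, F.~M\'emoli, T.~Needham, and M.~Nishino.
\newblock The $Z$-Gromov--Wasserstein distance.
\newblock arXiv:2408.08233, 2024.

\bibitem{Billingsley}
P.~Billingsley.
\newblock \emph{Convergence of Probability Measures}.
\newblock Wiley, second edition, 1999.

\bibitem{CM}
S.~Chowdhury and F.~M\'emoli.
\newblock The Gromov--Wasserstein distance between networks and stable network invariants.
\newblock \emph{Information and Inference}, 8(4):757--787, 2019. arXiv:1808.04337.

\bibitem{GMNW}
M.~G\'omez, G.~Ma, T.~Needham, and B.~Wang.
\newblock Metrics for parametric families of networks.
\newblock arXiv:2509.22549, 2025.

\bibitem{Janson}
S.~Janson.
\newblock \emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}.
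\newblock New York Journal of Mathematics Monographs, vol.~4, 2013. arXiv:1009.2376.

\bibitem{Memoli}
F.~M\'emoli.
\newblock Gromov--Wasserstein distances and the metric approach to object matching.
\newblock \emph{Foundations of Computational Mathematics}, 11(4):417--487, 2011.

\bibitem{Santambrogio}
F.~Santambrogio.
\newblock \emph{Optimal Transport for Applied Mathematicians}.
\newblock Birkh\"auser, 2015.

\bibitem{Sturm}
K.-T. Sturm.
\newblock The space of spaces: curvature bounds and gradient flows on the space of metric
measure spaces.
\newblock \emph{Memoirs of the American Mathematical Society}, 290(1443), 2023.

\bibitem{Villani03}
C.~Villani.
\newblock \emph{Topics in Optimal Transportation}.
\newblock American Mathematical Society, 2003.

\bibitem{Villani09}
C.~Villani.
\newblock \emph{Optimal Transport: Old and New}.
\newblock Springer, 2009.

\end{thebibliography}

\end{document}
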